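# Optimal memory for streaming given-data Sobol' index estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Streaming given-data methods compute first-order Sobol' indices without storing the samples, but they keep a table of bins for each of the $d$ inputs. We ask how much of this memory is necessary. We consider independent inputs with unknown marginals, a bounded output, and main effects of Hölder smoothness $s\in[1/4,1]$. Up to logarithmic factors, the memory necessary and sufficient to estimate all $d$ indices to accuracy $\delta$ in one pass over $N$ samples is

$$\min(d,1/\delta)+d\,(r+r^2),\qquad r=\delta^{-1-1/(2s)}/N .$$

This holds for every $d$, and for every $N$ exceeding $\delta^{-2}$ by a polylogarithmic factor. For $s>1/2$ and large $d$, the parametric rate is attainable up to logarithms with a vanishing fraction of a bit per input. For $s=1/4$, it requires nearly as much memory as the whole data set. The algorithm estimates the partition bias using partitions that it never stores. The lower bound is a direct-sum theorem that holds even when only one input matters.

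## 1 Introduction

A first-order Sobol' index measures the share of output variance that one input explains on its own. Given-data estimators compute these indices from unstructured samples by binning each input [2]. Portone et al. [1] adapted them to data streams, motivated by analog neural networks with more than $10^5$ inputs. Their algorithm fixes $M$ bins per input, updates statistics in each bin, and screens out negligible indices at the end. Two costs remain:

- The memory is proportional to $dM$, although few inputs survive screening.
- A fixed partition leaves a bias, so $M$ must grow as the tolerance $\delta$ shrinks.

This paper determines to what extent these costs are inherent. For smoothness $s$, the binned estimator needs about $\kappa=\delta^{-1/(2s)}$ bins per input. We show that the optimal memory is governed instead by the ratio $r=\kappa/(N\delta)$.

The statistical theory of given-data estimators, such as [4], places no limit on memory. In that setting, smoothness $1/4$ is the classical threshold for estimating a quadratic functional at the parametric rate [3]. Quan and Lin [5] determine the memory needed to estimate an entire regression function in one pass. Their lower bound comes from having to encode the function, which an index estimator need not do.

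The closest results concern streaming hypothesis tests. Testing whether one index vanishes is akin to testing uniformity on about $\kappa$ symbols. For that problem, in our notation, Diakonikolas et al. [6] prove a general lower bound of order $r$, and Canonne and Yang [7] give an algorithm with memory about $1+r^2$. For a signal of known shape hidden in one of $d$ coordinates, the methods of [8, 9] give bounds of order $d/(N\delta)=dr/\kappa$. Garg et al. [10] allow an unknown shape, provided the averaged likelihood ratio is bounded. Even if samples are grouped as coarsely as that hypothesis permits, their theorem gives at best order $dr/\sqrt\kappa$ on our instances. Nor can one multiply a single-input bound by $d$ by planting a signal in every input, because the indices of independent inputs sum to at most one.

Our contributions are:

- A comparison-based streaming estimator of the partition bias identified in [1].
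- A screening procedure that runs during the stream and can make the total memory sublinear in $d$.
- A matching lower bound, whose term $d(r+r^2)$ applies even to deciding whether any input matters.

Section 2 defines the problem. Section 3 presents the algorithm and the main theorem, Section 4 compares it with fixed partitions, and Section 5 concludes. The proofs are in Appendices A and B.

## 2 Background

Let $Y$ be the output and $X_1,\dots,X_d$ the inputs. The main effects and first-order indices are

$$g_i(x)=\mathbb E[Y\mid X_i=x],\qquad V_i=\operatorname{Var}g_i(X_i),\qquad S_i=V_i/\operatorname{Var}Y .$$

The class $\mathcal C(d,s)$ consists of the models with independent inputs and continuous marginal distribution functions $F_i$ such that $|Y|\le1$, $\operatorname{Var}Y\ge1/4$, and

$$|g_i(x)-g_i(x')|\le |F_i(x)-F_i(x')|^s\quad\text{for all }i,x,x'. \tag{1}$$

The $F_i$ are unknown and interactions are unrestricted. The output may contain noise, but the results also hold for deterministic models (Remark B.7). Independence gives $\sum_iV_i\le\operatorname{Var}Y\le1$.

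A one-pass algorithm with $m$ bits has states $W_t\in\{0,1\}^m$, with $W_0$ fixed. It obtains $W_t$ by an arbitrary randomized map from $t$, $W_{t-1}$ and the $t$-th of $N$ independent samples. Its estimates are computed from $W_N$. We call it *$\delta$-accurate* on a class if, for every model in the class,

$$\Pr\Big(\max_i|\hat S_i-S_i|\le\delta\Big)\ge 2/3 .$$

Throughout,

$$\kappa=\delta^{-1/(2s)},\qquad r=\frac{\kappa}{N\delta},\qquad \Lambda=\log_2(Nd).$$

The symbol $\lesssim$ hides absolute constants, and $\tilde O$ hides fixed powers of $\Lambda$. A *word* is either an integer of $O(\Lambda)$ bits or a stored input value that is used only in comparisons. For uniform inputs, truncation to $O(\Lambda)$ bits preserves all comparisons with probability at least $0.99$, so every word costs $O(\Lambda)$ bits.

## 3 Methods

Partition the range of $X_i$ into $M$ intervals. Let bin $b$ have probability $p_b$, and let $\mu_b$ and $v_b$ be the mean and variance of $g_i(X_i)$ within it. Then

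$$V_i=\Big(\sum_bp_b\mu_b^2-(\mathbb EY)^2\Big)+\sum_bp_bv_b . \tag{2}$$

The estimator of [1] targets the first term, and the second is its partition bias. We estimate the second term as well.

### 3.1 Probing a partition without storing it

A *probe* of order $k\in\{1,2,4,\dots\}$ and length $L$ operates on the samples falling in one bin:

1. Read one input value, called the center.
2. Read $k$ further input values, called anchors. Let $A$ be the cell containing the center in the partition cut by the first $\lfloor k/2\rfloor$ anchors. Let $A'\subseteq A$ be its cell in the partition cut by all $k$ anchors.
3. Wait for $L$ samples in $A'$ and then for $L$ samples in $A$. Let $\hat D_1$ be the first output mean minus the second.
4. Repeat step 3 to obtain $\hat D_2$, and return $Z=\hat D_1\hat D_2$.

Only the nearest anchors on either side of the center are kept, so a probe uses $O(1)$ words for any $k$. Its expectation is the variance gained by refining the random partition. These gains telescope to $v_b$, as in multilevel Monte Carlo [11].

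### 3.2 Estimating one index

A parameter $1\le\rho\le\sqrt\kappa$ trades memory for samples. Set $M=\lfloor\rho^2\rfloor$ and use fresh samples in each step:

1. Form $M$ bins from the sample quantiles of $O(M\Lambda)$ initial samples.
2. From $O(\Lambda\delta^{-2})$ samples, compute the output mean $\bar Y$, the bin frequencies $\hat p_b$, and the average $\hat u_b$ of $YY'$ over distinct pairs of samples in bin $b$.
3. In all bins simultaneously, go through the dyadic orders $k\le2\kappa/M$. With $x=Mk$, run $J_k$ successive probes of length $L_k$, where
$$J_k=\lceil x^{-4s}\delta^{-2}\rceil,\qquad L_k=\lceil x^{2s}/\rho\rceil .$$
A probe that needs more than $J_kL_kk$ samples from its bin is aborted and returns $0$. Let $\hat v_b$ be the sum over $k$ of the average returns.

The estimate is

$$\hat V_i=\sum_b\hat p_b(\hat u_b+\hat v_b)-\bar Y^2 . \tag{3}$$

The first two steps are essentially the algorithm of [1].

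### 3.3 Screening during the stream

Deciding whether an index is negligible takes only $\tilde O(\kappa/\delta)=\tilde O(rN)$ samples. For this purpose we use a single bin, no aborts, and the parameters

$$J_k=\lceil k^{-2s}/\delta\rceil,\qquad L_k=\lceil k^s/\sqrt\delta\rceil,\qquad k\le2\kappa . \tag{4}$$

When $r$ is small, we divide the first half of the stream into time slots and screen a different group of inputs in each slot. Because $\sum_iV_i\le1$, only $O(1/\delta)$ inputs survive. The second half of the stream is used to compute (3) for the survivors. All other indices are reported as zero.

### 3.4 Optimality

**Theorem 1.** *There is an absolute constant $C$ such that the following holds. Let $s\in[1/4,1]$, $d\ge1$, $\delta\le1/C$ and $N\ge\max(4,\Lambda^C\delta^{-2})$, and put*

$$m_*=\min(d,1/\delta)+d\,(r+r^2).$$

*(a) There is a one-pass algorithm that is $\delta$-accurate on $\mathcal C(d,s)$ and uses at most $\Lambda^Cm_*$ words.*

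*(b) Every one-pass algorithm that is $\delta$-accurate on the models of $\mathcal C(d,s)$ with uniform inputs uses at least $\Lambda^{-C}m_*$ bits.*

The difficulty in (b) is a change of measure. If no input matters, the memory holds about $m/d$ bits of information on a typical input. If input $i$ matters, the algorithm might devote all its memory to that input. The laws of the full stream in these two cases can be nearly singular. We therefore compare them in blocks of about $\kappa$ samples and stop the run when the comparison fails. The main step is to show that such a stop is unlikely unless the memory is large.

## 4 Comparison with fixed partitions

A fixed partition needs $M\gtrsim\kappa$ bins. To see this, take a uniform input, $Y=\pm1$, and $g(x)=\varepsilon\sin(2\pi Kx)$, with $\varepsilon^2=6\delta$ and $K=\lfloor(2\pi\varepsilon)^{-1/s}\rfloor$. The index is $3\delta$. The integral of $g$ over any interval is at most $\varepsilon/(\pi K)$ in absolute value, so the first term of (2) is at most $\varepsilon^2M/(\pi K)$.

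The table gives the memory needed for accuracy $\delta=\tilde O(N^{-1/2})$, omitting logarithmic factors.

| Smoothness | Fixed partition | Optimal |
|---|---|---|
| $s=1$ | $dN^{1/4}$ | $\min(d,\sqrt N)+dN^{-1/4}$ |
| $1/2<s<1$ | $dN^{1/(4s)}$ | $\min(d,\sqrt N)+dN^{1/(4s)-1/2}$ |
| $s=1/2$ | $dN^{1/2}$ | $d$ |
| $1/4<s<1/2$ | $dN^{1/(4s)}$ | $dN^{1/(2s)-1}$ |
| $s=1/4$ | $dN$ | $dN$ |

For Lipschitz main effects and $d\ge N^{3/4}$, the saving is a factor of $\sqrt N$. Smoothness $1/2$ separates the regime in which inputs can share memory from the regime in which each needs polynomially many bits.

## 5 Conclusions

We have determined, up to logarithmic factors, the one-pass memory required to estimate all first-order Sobol' indices. For $s>1/2$, neither cost of the fixed-partition algorithm is inherent: the partition bias can be estimated without a fine partition, and most inputs need to be watched only briefly.

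The result concerns polynomial rates. We have not optimized the logarithmic factors or run experiments, and we claim no practical saving at the problem sizes of [1]. The algorithm takes $s$ as a parameter. We have not treated smoothness outside $[1/4,1]$, multiple passes, or higher-order indices.

## Appendix A. Analysis of the algorithm

### A.1 Preliminaries

When estimating $V_i$, we randomly round each output to $\pm1$, preserving its mean. This leaves $g_i$ unchanged and lets all running sums be stored as integers. Rounding $Y^2$ in the same way gives an estimate of $\operatorname{Var}Y$ within $\delta$, with probability $0.99$, in $O(1)$ words.

We analyze each routine on an infinite stream and count a run that exceeds its sample allowance as a failure. We use $\kappa^{2s}=1/\delta$, $\kappa\le\delta^{-2}$ and $\log(1/\delta)\lesssim\Lambda$ throughout.

Consider a probe in a bin of probability $h$, on which the main effect $g$ has variance $v$. Let $G_k$ be the mean of $g$ over the cell of the center after $k$ anchors. Put $D_k=G_k-G_{\lfloor k/2\rfloor}$ and $q_k=\mathbb ED_k^2$. Let $\tau$ be the number of samples from the bin that the probe reads.

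**Lemma A.1 (Probes).** *For dyadic $k$ and $u\ge1$:*

1. $0\le v-(q_1+q_2+q_4+\dots+q_k)\lesssim(h/k)^{2s}$.
2. *Given the center and anchors, $Z$ is independent of $\tau$ and has mean $D_k^2$. Moreover, $\mathbb EZ^2\le2\,\mathbb ED_k^4+8/L^2$.*
3. $\mathbb ED_k^4\lesssim(h/k)^{4s}$, *and also* $\mathbb ED_k^4\lesssim(uh/k)^{2s}q_k+e^{-u/4}$.
4. $\mathbb E\tau\lesssim Lk$ *and* $\mathbb E[D_k^2\tau]\lesssim(h/k)^{2s}Lk$.

*Proof.* Write $|A|$ for probability conditional on the bin. After $j\ge1$ anchors, the probability of the center's cell is a size-biased uniform spacing, with law $\mathrm{Beta}(2,j)$. Hence

$$\mathbb E|A|^a\lesssim k^{-a}\ \ (0\le a\le6),\qquad \Pr(|A|>u/k)\lesssim e^{-u/4},\qquad \mathbb E|A'|^{-3/2}\lesssim k^{3/2}.$$

By (1), the oscillation of $g$ on $A$ is at most $(h|A|)^s\le 1$, and so is $|D_k|$. This gives (3), with the second bound obtained by splitting on the event $|A|>u/k$.

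Given the anchors, the partitions are nested and the $G_k$ form a martingale. By orthogonality, the difference in (1) equals $\mathbb E(g(\text{center})-G_k)^2\le\mathbb E(h|A|)^{2s}$.

The values of the samples that hit a fixed cell are independent of their arrival times. Given the cells, $\hat D_1$ and $\hat D_2$ are independent, with mean $D_k$ and variance at most $2/L$. This proves (2).

Finally, the conditional mean of $\tau$ is at most $1+k+4L/|A'|$. Hölder's inequality with exponents $3$ and $3/2$ gives (4). ∎

### A.2 Estimation and screening

**Proposition A.2 (Estimation).** *For $1\le\rho\le\sqrt\kappa$, one can estimate $V_i$ within $\delta$, with failure probability at most $1/(100d)$, using $\tilde O(\rho^2)$ words and $\tilde O(n_0)$ samples, where $n_0=\delta^{-2}+\kappa/(\rho\delta)$.*

*Proof.* Use the estimator of Section 3.2. Since $M\le\kappa\le\delta^{-2}$, Chernoff bounds show that with probability $0.98$ all $p_b$ and $\hat p_b$ lie in $[1/(4M),4/M]$ and every bin receives at least two samples in step 2. Given the bins, the substreams used in step 3 are independent i.i.d. sequences.

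*Bias.* By Lemma A.1 and Markov's inequality, aborting changes the mean at order $k$ by at most

$$\frac{\mathbb E[D_k^2\tau]}{J_kL_kk}\lesssim \frac{x^{-2s}}{J_k}\le\delta^2x^{2s}.$$

The sum over the orders, for which $x\le2\kappa$, is $O(\delta)$. The last order has $x>\kappa$, so Lemma A.1(1) gives $|\mathbb E\hat v_b-v_b|\lesssim\delta$.

*Variance.* One probe has second moment $O(\rho^2x^{-4s})$. Each order therefore contributes variance $O(\rho^2\delta^2)$, and $\operatorname{Var}\hat v_b\lesssim\Lambda\rho^2\delta^2$. Given the bin counts $n_b$, the statistic $\hat u_b$ has mean $\mu_b^2$ and variance $O(1/n_b)$. Thus $\sum_b\hat p_b(\hat u_b+\hat v_b)$ has conditional variance

$$O(\delta^2+\Lambda\rho^2\delta^2/M)=O(\Lambda\delta^2).$$

Its conditional mean is within $O(\delta)$ of $\sum_b\hat p_b(\mu_b^2+v_b)$. This last quantity and $\bar Y$ are averages of at least $\delta^{-2}$ bounded i.i.d. variables. By (2) and Chebyshev's inequality, the total error is $O(\sqrt\Lambda\,\delta)$ with probability at least $0.95$.

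*Samples.* Fix a bin and an order. The truncated durations, divided by $J_kL_kk$, are independent, lie in $[0,1]$, and have means summing to $O(1)$. Their sum therefore has a bounded exponential moment. With probability $0.99$, all these sums are $O(\Lambda)$ simultaneously. Since $s\ge1/4$ and $1\le x\le2\kappa$,

$$MJ_kL_kk\lesssim\delta^{-2}\big(x^{1-2s}/\rho+x^{1-4s}\big)\lesssim n_0 .$$

Each bin thus needs $O(\Lambda^2n_0/M)$ samples. A stream of length $O(\Lambda^2n_0)$ supplies them with probability $0.99$.

To finish, replace $\delta$ by $c\delta/\sqrt\Lambda$ for a small constant $c$, and take the median of $O(\Lambda)$ successive runs. ∎

**Proposition A.3 (Screening).** *Using $\tilde O(1)$ words and $\tilde O(\kappa/\delta)$ samples, one can compute $\check V_i$ with $|\check V_i-V_i|\le\delta+V_i/2$, with failure probability at most $1/(100d)$.*

*Proof.* Use the parameters (4), and sum the average returns over the orders. The bias is $O(\delta)$. Lemma A.1, with $h=1$ and $u=8\log(1/\delta)$, bounds the variance at order $k$ by a constant times

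$$\delta k^{2s}\big(u^2k^{-2s}q_k+\delta^2+\delta k^{-2s}\big)\lesssim\Lambda^2\delta q_k+\delta^2 .$$

Since $\sum_kq_k\le V_i$, the total variance is $O(\Lambda^2\delta(V_i+\delta))$. With probability $0.95$ the error is therefore at most $V_i/2+O(\Lambda^2\delta)$. Since $s\le1$, the expected number of samples is at most a constant times

$$\sum_kJ_kL_kk\lesssim\sum_kk^{1-s}\delta^{-3/2}\lesssim\Lambda\kappa/\delta .$$

Apply Markov's inequality to the duration, replace $\delta$ by $c\delta/\Lambda^2$, and take the median of $O(\Lambda)$ runs. ∎

### A.3 Proof of Theorem 1(a)

It suffices to obtain error $O(\delta)$ for every $V_i$. Choose $\rho=\min\{\sqrt\kappa,\max(1,\Lambda^{C_1}r)\}$. Then

$$\kappa/(\rho\delta)\le\max(\delta^{-2},N\Lambda^{-C_1}).$$

For large $C_1$ and $C$, Proposition A.2 therefore uses at most $N/2$ samples and $\tilde O(1+r^2)$ words per input.

Let $N_1$ be the sample allowance in Proposition A.3, chosen so that $rN\le N_1=\tilde O(rN)$. If $N_1>N/2$, then $1=\tilde O(r)$. Running Proposition A.2 on all inputs in parallel then takes $\tilde O(d(r+r^2))$ words.

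Otherwise $r\le1/2$. Divide the first half of the stream into $\lfloor N/(2N_1)\rfloor$ slots, and screen at most $1+4dN_1/N$ inputs in each. This takes $\tilde O(1+dr)$ words. Retain input $i$ if $\check V_i\ge2\delta$. When all screens succeed, discarded inputs have $V_i\le6\delta$ and retained inputs have $V_i\ge2\delta/3$. At most $\min(d,3/(2\delta))$ inputs are then retained, and the algorithm gives up if this number is exceeded. Run Proposition A.2 on the retained inputs during the second half. A union bound completes the proof. ∎

## Appendix B. The memory lower bound

### B.1 Preliminaries

We first study a discrete problem built from Paninski's perturbation [12]. Fix $K\ge1$ and $0<\varepsilon\le1/2$. A *symbol* is a pair $(k,\xi)\in[K]\times\{\pm1\}$, consisting of a label and a sign. Let $P_0$ be the uniform law on symbols, and for $z\in\{\pm1\}^K$ let

$$P_z(k,\xi)=\frac{1+\varepsilon z_k\xi}{2K}.$$

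The stream has $N=TK$ rows of $d$ symbols, grouped into $T$ blocks of $K$ rows. Under $\mathbb P$, all symbols are independent with law $P_0$. Under $\mathbb Q_{i,z}$, the symbols of column $i$ have law $P_z$ instead. Under $\mathbb Q_i$, the vector $z$ is first drawn uniformly.

**Theorem B.1 (Direct sum).** *Let $\ell\ge10\log_2(Nd/\varepsilon)$ be an integer, and assume that $K=1$ or $K\varepsilon^4\ell^4\le1$. Suppose that a one-pass algorithm with $m$ bits has output events $E_i$ with $\mathbb P(E_i)\le1/3$ and $\mathbb Q_i(E_i)\ge2/3$ for every $i$. Then, with $\lambda=T\varepsilon^2$,*

$$m\gtrsim\ell^{-3}\,d\,(\lambda^{-1}+\lambda^{-2}).$$

We assume these hypotheses through Section B.4. Note that they force $m\ge1$. Put $\zeta=(\varepsilon/(Nd))^8$. Write $z^k$ for $z$ with coordinate $k$ flipped, and $H^2(p,q)=\sum(\sqrt p-\sqrt q)^2$.

We use two standard facts. First, $\sum_jI(B_j;W)\le I(B_1,\dots,B_n;W)$ for independent $B_j$. Second, $I(B;W)\le\mathbb E\,\mathrm{KL}(P_{W|B}\|\nu)$ for every law $\nu$.

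### B.2 Information inequalities

Let $B=(B_1,\dots,B_K)$ consist of independent symbols with law $P_z$, and let $R$ be its law when $z$ is uniform. We write $R(b)$ and $P_0(b)$ for the probabilities of a prefix $b$. Part 2 of the next lemma is a strong data processing inequality of the kind used in [8, 16].

**Lemma B.2 (One block).**

1. *The $R$-probability that some prefix $b$ of $B$ has $R(b)>2P_0(b)$ is $O(\zeta)$.*
2. *Let $W$ be the output of a fixed channel applied to a prefix of $B$, and let $u_z$ be its law given $z$. For each $z$,*
$$\sum_kH^2(u_z,u_{z^k})\lesssim\varepsilon^2\ell^2I_z(B;W)+\zeta,$$
*where $I_z$ is mutual information with $z$ fixed.*
3. *If $z$ is uniform and $U-z-B$ is a Markov chain, then $I(U;B)\lesssim\varepsilon^2I(U;z)$.*

*Proof.* (1) If $K=1$, then $R=P_0$. Otherwise $\varepsilon\ell\le1$. For independent uniform $z^{(1)},\dots,z^{(\ell)}$ and a fair sign $\xi$, put

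$$\gamma_k=\mathbb E_\xi\prod_{a=1}^\ell(1+\varepsilon z^{(a)}_k\xi).$$

The $\gamma_k$ are independent with mean $1$, and $|\gamma_k-1|\le\cosh(\varepsilon\ell)-1\le\varepsilon^2\ell^2$. By Hoeffding's lemma,

$$\mathbb E_{P_0}\Big(\frac{R(B)}{P_0(B)}\Big)^\ell=\mathbb E\Big(\frac1K\sum_k\gamma_k\Big)^K\le\mathbb Ee^{\sum_k(\gamma_k-1)}\le e^{K\varepsilon^4\ell^4/2}\le2 .$$

The prefix likelihood ratios form a $P_0$-martingale. Stopping it when it first exceeds $2$ bounds the required $R$-probability by $2^{1-\ell}\cdot2$.

(2) Reveal the labels, which can only increase $H^2$. Their law does not depend on $z$. Some label occurs $\ell$ or more times with probability at most $K/\ell!$, and this event contributes at most $2K^2/\ell!\lesssim\zeta$ to the sum.

Condition on any other label sequence. The groups $B^{(k)}$ of signs with label $k$ are independent. The likelihood ratio $\phi_k$ of $z^k$ against $z$ depends only on $B^{(k)}$. Under either hypothesis on $K$, it satisfies $|\phi_k-1|\lesssim\varepsilon\ell$. By $H^2\le\chi^2$ and Pinsker's inequality, the conditional squared Hellinger distance is at most

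$$\mathbb E_z\big(\mathbb E_z[\phi_k\mid W]-1\big)^2\lesssim\varepsilon^2\ell^2I_z(B^{(k)};W).$$

Sum over $k$ and average over the labels.

(3) The label of $B_t$ is uniform and independent of $(U,z,B_{<t})$. Bounding the divergence between two biased signs by $\chi^2$, and then using Pinsker's inequality, gives

$$I(U;B_t\mid B_{<t})\lesssim\frac{\varepsilon^2}K\sum_k\mathbb E\big(\mathbb E[z_k\mid U,B_{<t}]-\mathbb E[z_k\mid B_{<t}]\big)^2\lesssim\frac{\varepsilon^2}K\sum_kI(U;z_k\mid B_{<t}).$$

The $z_k$ are independent given $B_{<t}$. The last sum is therefore at most $I(U;z\mid B_{<t})\le I(U;z)$. Sum over $t\le K$. ∎

**Lemma B.3 (Accumulating information).** *Let $z$ be uniform and let $\Gamma=(\Gamma_1,\dots,\Gamma_n)$ be finite-valued. Let $u_{j,z}$ be the law of $\Gamma_j$ given $z$ and $\Gamma_{<j}$. Then*

$$I(z;\Gamma)\le\frac12\sum_j\mathbb E\sum_kH^2(u_{j,z},u_{j,z^k}).$$

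*Proof.* Gross's logarithmic Sobolev inequality [15] states that every $F\ge0$ on the uniform cube satisfies

$$\mathbb E[F\log F]-\mathbb EF\log\mathbb EF\le\frac12\,\mathbb E\sum_k\Big(\sqrt{F(z)}-\sqrt{F(z^k)}\Big)^2 .$$

Apply it to $F(z)=\Pr(\Gamma=\gamma\mid z)$ and sum over $\gamma$. This gives $I(z;\Gamma)\le\frac12\mathbb E\sum_kH^2(P_{\Gamma|z},P_{\Gamma|z^k})$. Each term on the right equals

$$\sum_j\sum_{\gamma_{<j}}\sqrt{\Pr(\gamma_{<j}\mid z)\Pr(\gamma_{<j}\mid z^k)}\;H^2(u_{j,z},u_{j,z^k}).$$

Bound the geometric mean by the arithmetic mean, and use the symmetry $z\leftrightarrow z^k$. ∎

The next lemma extends the one-step argument of [6] to stopped runs. Fix $i$. For a finite-valued $U$ and an event $G$, define

$$\Phi_f(U,G)=\sum_u\mathbb P(U=u)\,f\!\left(\frac{\mathbb Q_i(U=u,\,G)}{\mathbb P(U=u)}\right).$$

Let $\tilde U$ equal $U$ on $G$ and a special symbol $\bot$ otherwise.

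**Lemma B.4 (One row).** *Let $f$ be continuous and convex on $[0,\infty)$. On $(0,\infty)$, let it be $C^1$ and piecewise $C^2$, with $f''(y)\le1/y$. Let $U$ and $G$ depend only on past rows and coins, and let $U'$ be a fixed randomized function of $U$ and the next row. Then*

$$\Phi_f(U',G)\le\Phi_f(U,G)+\frac{2\varepsilon^2}K\,I(z;\tilde U).$$

*Proof.* Given $\tilde U=u$, the next row has density $1+\Delta$ with respect to its null law. Here $\Delta=\varepsilon\xi\beta_k(u)$, where $(k,\xi)$ is the symbol in column $i$ and $\beta(u)=\mathbb E[z\mid\tilde U=u]$. Under the null law,

$$\mathbb E\Delta=0,\qquad|\Delta|\le1/2,\qquad\mathbb E\Delta^2=\varepsilon^2|\beta(u)|^2/K .$$

Taylor's theorem gives $\mathbb Ef(y(1+\Delta))\le f(y)+y\,\mathbb E\Delta^2$. Pinsker's inequality gives $\mathbb E|\beta(\tilde U)|^2\le2\sum_kI(z_k;\tilde U)\le2I(z;\tilde U)$. This proves the bound for the pair consisting of $U$ and the next row. By Jensen's inequality, passing to $U'$ cannot increase $\Phi_f$. ∎

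### B.3 The linear term

**Proposition B.5.** $\lambda\ell^2m/d\gtrsim1$.

*Proof.* Start block $j$ in a fixed state $w$, and let $W$ be the state after $t\le K$ of its rows. Let $B^i$ be column $i$ of these rows. The law of $W$ given $B^i=b$ is the same under $\mathbb P$ and $\mathbb Q_{i,z}$.

Let $\nu$ mix the null law of $W$ with the uniform law on states, giving the latter weight $1/(2d)$. Put $a(b)=\mathrm{KL}(P_{W|B^i=b}\|\nu)$. Then

$$0\le a\le m+\log(2d),\qquad \mathbb E_{P_0}a\le I_{\mathbb P}(B^i;W)+1/d .$$

Lemma B.2(1) now gives

$$\mathbb E_zI_z(B^i;W)\le\mathbb E_Ra\le2I_{\mathbb P}(B^i;W)+O(m/d).$$

The null columns are independent, so $\sum_iI_{\mathbb P}(B^i;W)\le m$. By Lemmas B.2(2) and B.3, the average of $I(z;W)$ over $i$ is $O(\varepsilon^2\ell^2m/d)$.

Let $\eta_j(i,z,w)$ be the KL divergence of the end-of-block state under $\mathbb Q_{i,z}$ from its null law, both started at $w$. Its average over $z$ is $I(z;W)$ at $t=K$, plus the divergence of the mixture over $z$ from the null law. Apply Lemma B.4 to the latter $K$ times, with $f(y)=y\log y$ and $G$ the whole space. For every $j$ and $w$, this gives

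$$\operatorname{avg}_{i,z}\eta_j(i,z,w)\lesssim\varepsilon^2\ell^2m/d . \tag{5}$$

Now fix $(i,z)$ and define a law $\mathbb P'$ on the states at block boundaries. It follows $\mathbb Q_{i,z}$ until the first block $j$ with $\sum_{j'\le j}\eta_{j'}(i,z,W_{j'K})>1/50$. From the start of that block onward, it follows $\mathbb P$. Let $E'$ be the event that this switch occurs.

The chain rule gives $\mathrm{KL}(\mathbb P'\|\mathbb P)\le1/50$, so the total variation distance is at most $1/10$. The laws $\mathbb P'$ and $\mathbb Q_{i,z}$ agree outside $E'$. By Markov's inequality,

$$\mathbb Q_{i,z}(E_i)\le\mathbb P'(E_i\cup E')\le\frac13+\frac1{10}+50\,\mathbb E_{\mathbb P}\sum_j\eta_j(i,z,W_{jK}).$$

Average over $(i,z)$ and apply (5) to the $T$ blocks. ∎

### B.4 The quadratic term

**Proposition B.6.** $\lambda^2\ell^2(1+m/d)\gtrsim1$.

*Proof.* Fix $i$. For $jK\le t<(j+1)K$, let

$$\Pi_j=(W_0,W_K,\dots,W_{jK}),\qquad U_t=(\Pi_j,W_t).$$

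We identify $U_{jK}$ with $\Pi_j$. In the spirit of the truncation arguments of [13, 14], we introduce a monitor that may stop the run. It sees the states and column $i$, but not $z$. Its rules for blocks $j=0,\dots,T-1$ are defined recursively.

- **Rule 1.** Before the block, stop if the observed value $\pi$ of $\Pi_j$ satisfies
$$\mathbb Q_i(\Pi_j=\pi,\ \text{not yet stopped})>2\,\mathbb P(\Pi_j=\pi).$$
- **Rule 2.** Let $R_\pi$ be the $\mathbb Q_i$-law of column $i$ in this block, given $\Pi_j=\pi$ and survival through Rule 1. After each row, stop if the current prefix $b$ of that column satisfies $R(b)>2P_0(b)$ or $R_\pi(b)>2R(b)$.

Let $G_t$ be the event that the run survives all checks made before row $t+1$. Let $\tilde U_t$ equal $U_t$ on $G_t$ and $\bot$ otherwise. Every prefix $b$ that passes Rule 2 satisfies

$$\mathbb Q_i(\Pi_j=\pi,\ G_{jK},\ \text{prefix}=b)\le8\,\mathbb P(\Pi_j=\pi)\,P_0(b). \tag{6}$$

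*Step 1: the stopped run learns little about $z$.* Let $\Gamma$ list the states at the positive multiples of $K$ below $t$, followed by $W_t$. Replace an entry by $\bot$ if the run was stopped at or before the Rule 2 check of its row. The decisions of Rule 1 are functions of $\Gamma$, and hence so is $\tilde U_t$.

Consider an entry belonging to block $j$. Let $W$ be the underlying state and $B^i$ the corresponding prefix of column $i$. Condition on the earlier entries. If $G_{jK}$ fails, the entry is $\bot$ for every $z$. Otherwise $\Pi_j=\pi$ is known, and the entry is the output of a channel applied to $B^i$. This channel does not depend on $z$.

Compare the output with the law $\frac12\delta_\bot+\frac12\mathbb P_{W|\pi}$, where $\delta_\bot$ is the point mass at $\bot$. Given $B^i=b$, the divergence is at most

$$\log2+\mathbf 1\{b\text{ passes Rule 2}\}\,\mathrm{KL}(\mathbb P_{W|\pi,b}\|\mathbb P_{W|\pi}).$$

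By (6), the information term in Lemma B.2(2), averaged over $z$ and the earlier entries, is therefore at most

$$\log2+8\,I_{\mathbb P}(B^i;W\mid\Pi_j).$$

Under $\mathbb P$, the columns of the block are independent given $\Pi_j$. The null informations above thus sum to at most $m$ over $i$. Since $\Gamma$ has at most $T$ entries, Lemma B.3 gives, for every $t$,

$$\operatorname{avg}_iI(z;\tilde U_t)\lesssim\mathcal I,\qquad\text{where }\mathcal I=\lambda\ell^2(1+m/d). \tag{7}$$

*Step 2: Rule 2 rarely stops the run.* Let $B$ be column $i$ in block $j$. Its unconditional law is $R$, so the first condition of Rule 2 occurs with probability $O(\zeta)$.

Let $A_\pi$ be the event that some prefix meets the second condition. Splitting at the first such prefix gives $R_\pi(A_\pi)\ge2R(A_\pi)$. Consequently,

$$R_\pi(A_\pi)\lesssim\Big(\sqrt{R_\pi(A_\pi)}-\sqrt{R(A_\pi)}\Big)^2\le\mathrm{KL}(R_\pi\|R).$$

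Weighted by $\mathbb Q_i(\tilde U_{jK}=\pi)$, these divergences sum to at most $I(\tilde U_{jK};B)$. By Lemma B.2(3), this is $O(\varepsilon^2I(z;\tilde U_{jK}))$. Summing over the blocks and using (7),

$$\operatorname{avg}_i\mathbb Q_i(\text{stopped by Rule 2})\lesssim T\zeta+\lambda\mathcal I\lesssim\lambda\mathcal I . \tag{8}$$

*Step 3: Rule 1 rarely stops the run, and surviving runs look null.* Take $f(y)=(\sqrt y-1)_+^2$ and $\Phi_t=\Phi_f(U_t,G_t)$, so that $\Phi_0=0$. By Lemma B.4, reading a row increases the potential by at most $2\varepsilon^2I(z;\tilde U_t)/K$.

Rule 2 cannot increase the potential, because $f$ is nondecreasing. Rule 1 decreases it by at least $1/12$ of the probability removed, because $f(0)=0$ and $f(y)\ge y/12$ for $y\ge2$. Summing over the $N=TK$ rows and using (7),

$$\operatorname{avg}_i\Big[\Phi_N+\tfrac1{12}\mathbb Q_i(\text{stopped by Rule 1})\Big]\lesssim\lambda\mathcal I . \tag{9}$$

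Finally, $\sqrt q\le\sqrt p+(\sqrt q-\sqrt p)_+$ and Minkowski's inequality give

$$\mathbb Q_i(E_i)\le\mathbb Q_i(\text{stopped})+\Big(\sqrt{\mathbb P(E_i)}+\sqrt{\Phi_N}\Big)^2 .$$

Averaging over $i$ and using (8) and (9) yields $\frac23\le\frac13+O(\lambda\mathcal I+\sqrt{\lambda\mathcal I})$. Hence $\lambda\mathcal I\gtrsim1$. ∎

*Proof of Theorem B.1.* Proposition B.5 gives the term $d/\lambda$. If $\lambda\ell$ is below a small absolute constant, Proposition B.6 gives $m\gtrsim d/(\lambda\ell)^2$. Otherwise $d/\lambda^2\lesssim\ell d/\lambda\lesssim\ell^3m$, by Proposition B.5 again. ∎

### B.5 Proof of Theorem 1(b)

*The term $d(r+r^2)$.* Set

$$\varepsilon^2=6\delta,\qquad\ell=\lceil10\log_2(2Nd/\varepsilon)\rceil,\qquad K=\max\{1,\lfloor(2\pi\varepsilon)^{-1/s}\ell^{-4}\rfloor\}.$$

Since $s\ge1/4$, either $K=1$ or $K\varepsilon^4\ell^4\le1$. Also $K\le N$, so padding the stream with ignored rows to a multiple of $K$ at most doubles its length. We have $\ell\lesssim\Lambda$ and $1/\lambda\gtrsim\Lambda^{-4}r$.

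Convert a row $(k_j,\xi_j)_{j\le d}$ into a sample as follows. Draw a fair sign $Y$. Given $Y$, draw independent $u_j\in[0,1]$ with densities $1+Y\xi_j\sin(2\pi u)$, and put $X_j=(k_j-1+u_j)/K$. This conversion needs no memory between rows.

Under $\mathbb P$, the inputs are uniform and independent of $Y$, so all indices vanish. Under $\mathbb Q_{i,z}$, the sample has density $\frac12(1+y\,g(x_i))$, where

$$g(x)=\varepsilon z_{\lceil Kx\rceil}\sin(2\pi Kx).$$

The inputs are again independent and uniform. We have $g_i=g$, all other main effects vanish, and $S_i=3\delta$. Moreover,

$$|g(x)-g(x')|\le2\pi\varepsilon\min(1,K|x-x'|)\le|x-x'|^s,$$

so the model lies in $\mathcal C(d,s)$. Theorem B.1 with $E_i=\{\hat S_i>\delta\}$ gives $m\gtrsim\Lambda^{-11}d(r+r^2)$. Taking all $E_i$ equal gives the same bound for merely deciding whether all indices vanish or one of them is $3\delta$.

*The term $\min(d,1/\delta)$.* Put $\gamma^2=21\delta$ and $D=\min(d,\lfloor\gamma^{-2}\rfloor)$. For $A\subseteq[D]$, take uniform inputs and $Y=\pm1$ with

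$$\mathbb E[Y\mid X]=\sin\Big(\gamma\sum_{i\in A}(2X_i-1)\Big).$$

For $i\notin A$, the main effect vanishes. For $i\in A$, it equals $\sin(\gamma(2x-1))\,(\sin\gamma/\gamma)^{|A|-1}$. This function satisfies (1), and $S_i\ge(5/6)^4\gamma^2/3\ge3\delta$. A $\delta$-accurate algorithm therefore recovers $A$ from its final state with probability $2/3$. This requires $2^m\ge\frac23\,2^D$, so $m\gtrsim\min(d,1/\delta)$. ∎

**Remark B.7 (Deterministic models).** The noise in these instances can be removed at the cost of two further uniform inputs $X'$ and $X''$. Draw independent uniform $\theta_1,\dots,\theta_J$, and set

$$\omega=(JX'+\theta_{\lceil JX'\rceil}+X'')\bmod1,\qquad Y'=\operatorname{sign}\big(1+\mathbb E[Y\mid X]-2\omega\big).$$

For fixed $\theta$, the output $Y'$ is a deterministic function of the inputs. The variable $\omega$ is uniform given $X'$ alone and given $X''$ alone. The new inputs therefore have zero indices, and the original main effects are unchanged. Averaged over $\theta$, the stream is within total variation distance $N^2/J$ of the noisy stream with two irrelevant inputs. Letting $J\to\infty$ transfers the lower bound to deterministic models with $d+2$ inputs.
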